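\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}

\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{thm}{{\it Theorem}}[section]
\newtheorem{Lemma}{{\it Lemma}}[section]
\newtheorem{rem}{{\it Remark}}[section]

\title{A short proof of the asymptotic properties of the MLE for an autoregression with stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Brouste, Cai and Kleptsyna: in a stable autoregression of order $p$ driven by any regular stationary Gaussian noise, the Maximum Likelihood Estimator (MLE) is consistent and asymptotically normal, and all its normalized moments converge. The main step is a trace--determinant inequality for one triangular matrix. It shows that the regressors of the whitened model differ from those of a white noise autoregression by a square summable sequence.
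\end{abstract}

\section{Statement of the problem}

\subsection{Introduction}

For stable autoregressive (AR) models with independent errors, the large sample theory of the MLE goes back to Mann and Wald \cite{MW}. Convergence of moments is a later addition. It requires negative moments of the sample information matrix, and was studied in \cite{FH,BP,FW,CI}, among others.

Brouste, Cai and Kleptsyna \cite{BCK} replaced the independent errors by an arbitrary regular stationary Gaussian sequence with known covariance, and found that the limit law of the MLE does not change. They whiten the observations and embed them in a $2p$-dimensional inhomogeneous Markov chain. The Laplace transform of the sample information is then expressed through a product of $4p\times4p$ matrices, which is analyzed by spectral perturbation. In the arXiv version, to which we refer throughout, this is carried out for simple nonzero characteristic roots, and estimates for the moments are indicated only for $p=1$.

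The work closest to ours is that of Soltane \cite{Sol}. To obtain almost sure results, he compares the whitened process with a stationary autoregression driven by the same innovations. His comparison uses the same Markov chain and bounds on products of its transition matrices. It also assumes that the partial correlations of the noise satisfy $\beta_n^2=O(n^{-a})$ for some $a>1$, and he raises the problem of removing this assumption. Asymptotic normality is taken there from \cite{BCK}.

We keep the whitening of \cite{BCK} and the comparison process of \cite{Sol}. Our contribution is Lemma~\ref{shift}, which gives the comparison for every regular noise in a few lines of linear algebra. The Markov chain, the Levinson--Durbin recursion, the matrix products and the Laplace transforms are no longer needed, and multiple or zero roots require no separate treatment. For the moments we use the usual reduction to blocks, in the form given by Chan and Ing \cite{CI}, and handle a block by bounding its Gaussian density.

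\subsection{Statement of the problem}

Let $\xi=(\xi_n,\,n\in\mathbb Z)$ be a centered stationary Gaussian sequence of unit variance, whose spectral density $f_\xi$ satisfies the regularity condition
\begin{equation}\label{regular}
\int_{-\pi}^{\pi}|\ln f_\xi(\lambda)|\,d\lambda<\infty .
\end{equation}
The covariance matrices $\Gamma_N$ of $\xi^{(N)}=(\xi_1,\dots,\xi_N)^*$ are known and positive definite. Here $*$ is transposition, and $\|\cdot\|$ will be the Euclidean norm or the associated operator norm. One observes $X^{(N)}=(X_1,\dots,X_N)^*$, where
\begin{equation}\label{model}
X_n=\sum_{i=1}^p\vartheta_iX_{n-i}+\xi_n\quad(n\ge1),\qquad X_n=0\quad(n\le0).
\end{equation}
The MLE $\hat\vartheta_N$ maximizes the likelihood $\mathcal L(\vartheta,X^{(N)})$ over $\vartheta\in\R^p$, and the problem is to describe it as $N\to\infty$. We build the processes \eqref{model} for all $\vartheta$ from the same noise, and write $\Pro_\vartheta$, $\Es_\vartheta$ only when the true parameter needs to be displayed.

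The theorems are stated in Section~\ref{results}. Section~\ref{prelim} derives the estimator and recalls the classical facts that we use. Section~\ref{aux} contains the estimates, from which the theorems are deduced in Section~\ref{proofs}.

\section{Results and illustrations}\label{results}

\subsection{Results}

Put
\[
A=A(\vartheta)=\begin{pmatrix}
\vartheta_1&\cdots&\vartheta_{p-1}&\vartheta_p\\
1&&&0\\
&\ddots&&\vdots\\
&&1&0
\end{pmatrix},\qquad
b=\begin{pmatrix}1\\0\\ \vdots\\0\end{pmatrix},\qquad
\Theta=\{\vartheta\in\R^p:\ r(\vartheta)<1\},
\]
where $r(\vartheta)$ is the spectral radius of $A$. For $\vartheta\in\Theta$, iteration shows that the Lyapunov equation $\I=A\I A^*+bb^*$ has the unique solution
\begin{equation}\label{info}
\I(\vartheta)=\sum_{j\ge0}A^jb\,(A^jb)^* .
\end{equation}
It is positive definite, because the matrix $(b,Ab,\dots,A^{p-1}b)$ is triangular with unit diagonal. Let $\eta_\vartheta\sim\mathcal N(0,\I(\vartheta)^{-1})$. The main result is Theorem~2.1 of \cite{BCK}.

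\begin{thm}\label{main}
Let $p\ge1$ and $\vartheta\in\Theta$. Then $\hat\vartheta_N\to\vartheta$ in probability,
\begin{equation}\label{clt}
\sqrt N(\hat\vartheta_N-\vartheta)\overset{law}{\Longrightarrow}\mathcal N\big(0,\I(\vartheta)^{-1}\big),
\end{equation}
and, for every $q>0$,
\begin{equation}\label{moments}
\lim_{N\to\infty}\Es_\vartheta\big\|\sqrt N(\hat\vartheta_N-\vartheta)\big\|^q=\Es\|\eta_\vartheta\|^q .
\end{equation}
\end{thm}

The same estimates give the following complement. Its case $p=1$ is Theorem~2.2 of \cite{BCK}.

\begin{thm}\label{strong}
For every $p\ge1$, the convergence in probability and the convergence \eqref{moments} are uniform on compact subsets of $\Theta$, and $\hat\vartheta_N\to\vartheta$ almost surely for each $\vartheta\in\Theta$. If $p=1$, the almost sure convergence holds for all $\vartheta\in\R$.
\end{thm}

\subsection{Illustrations}

Let $\sigma_n^2=\operatorname{Var}(\xi_n\mid\xi_1,\dots,\xi_{n-1})$ and $\sigma=\lim_n\sigma_n$. Our bounds depend on the noise only through the numbers
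\begin{equation}\label{dj}
d_j=\prod_{i=1}^j\frac{\sigma_i^2}{\sigma^2}=\frac{\det\Gamma_j}{\sigma^{2j}},\qquad j\ge1 .
\end{equation}
For AR(1) noise with coefficient $|\alpha|<1$, one has $d_j=(1-\alpha^2)^{-1}$. For MA(1) noise with coefficient $|\alpha|\le1$, one has $d_j=1+\alpha^2+\dots+\alpha^{2j}$, which is unbounded when $|\alpha|=1$. For other examples, such as fractional Gaussian noise, nothing needs to be computed. We only use that $d_j$ grows subexponentially, and \eqref{sigma} below shows that this is always so.

\section{Preliminaries}\label{prelim}

\subsection{Stationary Gaussian sequences}

By stationarity, $\sigma_n^2$ is the error of predicting $\xi_0$ from the $n-1$ preceding values. It therefore decreases to the error of prediction from the whole past. By the Kolmogorov--Szeg\H{o} formula \cite[\S5.8]{BD}, the latter equals $2\pi\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\ln f_\xi\big)$. Hence
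\begin{equation}\label{sigma}
\sigma_n\downarrow\sigma>0,\qquad\text{and so}\qquad d_{j+1}/d_j\to1 .
\end{equation}
This is our only use of \eqref{regular}.

The normalized innovations
\[
\varepsilon_n=\frac{\xi_n-\Es(\xi_n\mid\xi_1,\dots,\xi_{n-1})}{\sigma_n}
=\sum_{m=1}^nw(n,m)\,\xi_m,\qquad w(n,n)=\frac1{\sigma_n},
\]
are independent $\mathcal N(0,1)$ variables, and the coefficients $w(n,m)$ are deterministic. In matrix form $\varepsilon^{(N)}=W_N\xi^{(N)}$, where $W_N$ is lower triangular and $W_N\Gamma_NW_N^*=\Id$. Consequently
\begin{equation}\label{variational}
\|W_Nx\|^2=x^*\Gamma_N^{-1}x=\max_{y\in\R^N}\,(2y^*x-y^*\Gamma_Ny),\qquad x\in\R^N .
\end{equation}
We adjoin independent $\mathcal N(0,1)$ variables $\varepsilon_n$, $n\le0$, independent of $\xi$. All martingales refer to the filtration generated by $(\varepsilon_n,\,n\in\mathbb Z)$.

\subsection{Model transformation}

The vector $Y_n=(X_n,\dots,X_{n-p+1})^*$ satisfies $Y_n=AY_{n-1}+b\xi_n$ and $Y_0=0$, so that $Y_{m-1}=\sum_{j=1}^{m-1}A^{j-1}b\,\xi_{m-j}$. Applying the kernel $w$ to the equations $X_m=\vartheta^*Y_{m-1}+\xi_m$ gives the regression
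\begin{equation}\label{regression}
Z_n=\vartheta^*V_n+\varepsilon_n,\qquad
Z_n=\sum_{m=1}^nw(n,m)X_m,\qquad V_n=\sum_{m=1}^nw(n,m)Y_{m-1}.
\end{equation}
The regressor $V_n$ is a linear function of $\varepsilon_1,\dots,\varepsilon_{n-1}$. Explicitly,
\begin{equation}\label{V}
V_n=\sum_{j\ge1}A^{j-1}b\;u_{n,j},\qquad u_{n,j}=\sum_{m=j+1}^nw(n,m)\,\xi_{m-j},
\end{equation}
with $u_{n,j}=0$ for $n\le j$. The sequence $(u_{n,j})_{n\ge1}$ is the noise, first delayed by $j$ steps and then whitened. Performing these operations in the opposite order leads to the stationary autoregression
\begin{equation}\label{U}
U_n=\sum_{j\ge1}A^{j-1}b\;\varepsilon_{n-j},\qquad \Es\,U_nU_n^*=\I(\vartheta)\qquad(\vartheta\in\Theta).
\end{equation}

\subsection{Maximum Likelihood Estimator}

The map $X^{(N)}\mapsto\varepsilon^{(N)}$ is linear and triangular with diagonal $(1/\sigma_n)$, so
\[
\mathcal L(\vartheta,X^{(N)})=\prod_{n=1}^N\frac1{\sqrt{2\pi}\,\sigma_n}\exp\Big(-\frac12(Z_n-\vartheta^*V_n)^2\Big).
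\]
Thus the MLE is the least squares estimator in \eqref{regression}. As in \cite{BCK},
\begin{equation}\label{error}
\hat\vartheta_N-\vartheta=\br M_N^{-1}M_N,\qquad
M_N=\sum_{n=1}^NV_n\varepsilon_n,\qquad \br M_N=\sum_{n=1}^NV_nV_n^* .
\end{equation}
The inverse exists almost surely for $N>p^2$, by Lemma~\ref{density} below with $n=p+1$ and $m=p$.

We use three classical facts about a square integrable martingale $S_N=D_1+\dots+D_N$ in $\R^p$ with $S_0=0$.
\begin{itemize}
\item \emph{Central limit theorem} (\cite{Bil} and the Cram\'er--Wold device). If $(D_n)$ is stationary and ergodic, then $S_N/\sqrt N$ converges in law to $\mathcal N(0,\Es D_1D_1^*)$.
\item \emph{Burkholder's inequality} (\cite[Theorem~2.10]{HH} and Jensen's inequality). For $q\ge1$, one has $\Es\|S_N/\sqrt N\|^{2q}\le C_{p,q}\max_{n\le N}\Es\|D_n\|^{2q}$.
\item \emph{Strong law} (\cite[\S12.14]{Wil}; needed only for Theorem~\ref{strong}). If $p=1$ and $\br S_N\to\infty$ a.s., then $S_N/\br S_N\to0$ a.s.
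\end{itemize}
For $\vartheta\in\Theta$, define $M_N^0$ and $\br{M^0}_N$ as in \eqref{error}, with $U_n$ in place of $V_n$. The sequence $(U_n,\varepsilon_n)$ is a moving average of i.i.d.\ variables, hence stationary and ergodic. The ergodic theorem and the central limit theorem give
\begin{equation}\label{white}
\frac1N\br{M^0}_N\to\I(\vartheta)\quad\text{a.s.},\qquad
\frac1{\sqrt N}M_N^0\overset{law}{\Longrightarrow}\mathcal N(0,\I(\vartheta)).
\end{equation}

\section{Auxiliary results}\label{aux}

The first two lemmas allow us to transfer \eqref{white} to $M$. They rest on the fact that delaying and whitening nearly commute.

\begin{Lemma}\label{shift}
For every $j\ge1$,
\[
\sum_{n>j}\Es(u_{n,j}-\varepsilon_{n-j})^2\le d_j-1 .
\]
\end{Lemma}

\begin{proof}
Fix $N$, let $\widetilde W$ be the lower right $N\times N$ block of $W_{j+N}$, and put $B=\widetilde WW_N^{-1}$. By \eqref{V},
\[
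(u_{j+1,j},\dots,u_{j+N,j})^*=\widetilde W\xi^{(N)}=B\varepsilon^{(N)} .
\]
The matrix $B$ is lower triangular with diagonal entries $\sigma_n/\sigma_{n+j}\ge1$. Therefore
\[
\tr B\ge N,\qquad
\det(B^*B)=\prod_{n=1}^N\frac{\sigma_n^2}{\sigma_{n+j}^2}=\prod_{i=1}^j\frac{\sigma_i^2}{\sigma_{N+i}^2}\le d_j .
\]
By stationarity, the lower right $N\times N$ block of $\Gamma_{j+N}$ is $\Gamma_N$. For $x\in\R^N$, apply \eqref{variational} in dimension $j+N$ and restrict the maximum to vectors whose first $j$ coordinates vanish:
\[
\|\widetilde Wx\|^2=\Big\|W_{j+N}\binom0x\Big\|^2\ge\max_{y\in\R^N}\,(2y^*x-y^*\Gamma_Ny)=\|W_Nx\|^2 .
\]
So the eigenvalues of $B^*B$ have the form $1+t_n$ with $t_n\ge0$, and
\begin{align*}
\Es\|B\varepsilon^{(N)}-\varepsilon^{(N)}\|^2&=\tr(B^*B)-2\tr B+N\le\tr(B^*B)-N\\
&=\sum_{n=1}^Nt_n\le\prod_{n=1}^N(1+t_n)-1\le d_j-1 .
\end{align*}
Now let $N\to\infty$.
\end{proof}

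\begin{rem}
The objects in this proof are classical in the theory of orthogonal polynomials on the unit circle \cite{Sim}. The rows of $W_N$ are the coefficients of the orthonormal polynomials, and $d_j$ is the ratio studied in the strong Szeg\H{o} theorem. That theorem is not needed here.
\end{rem}

\begin{Lemma}\label{close}
For $\vartheta\in\Theta$,
\begin{equation}\label{l2}
\Big(\sum_{n\ge1}\Es\|V_n-U_n\|^2\Big)^{1/2}\le C(\vartheta):=\sum_{j\ge1}\|A^{j-1}b\|\sqrt{j+d_j}<\infty .
\end{equation}
In particular, $\sup_n\Es\|V_n\|^2\le2\tr\I(\vartheta)+2C(\vartheta)^2$.
\end{Lemma}

\begin{proof}
For $1\le n\le j$ we have $\Es(u_{n,j}-\varepsilon_{n-j})^2=1$. Hence $\sum_{n\ge1}\Es(u_{n,j}-\varepsilon_{n-j})^2\le j+d_j$ by Lemma~\ref{shift}. Subtract \eqref{U} from \eqref{V} and apply Minkowski's inequality to the sum over $j$. The series $C(\vartheta)$ converges because $\|A^j\|$ decays geometrically, while $d_j$ grows subexponentially by \eqref{sigma}.
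\end{proof}

This is enough for consistency and asymptotic normality. For the moments we must also prevent $\br M_N$ from being nearly singular.

\begin{Lemma}\label{density}
Let $\vartheta\in\R^p$, $n>p$ and $m\ge1$, and let $G$ be the $p\times m$ matrix with columns $V_n,V_{n+p},\dots,V_{n+(m-1)p}$. If $\Es\tr(GG^*)\le c$, then $G$ has a density on $\R^{mp}$ bounded by $(2\pi)^{-mp/2}e^{-\|x\|^2/(2c)}$.
\end{Lemma}

\begin{proof}
Each $X_t$, $t\ge1$, equals $\sigma_t\varepsilon_t$ plus a linear combination of earlier innovations. So, by \eqref{regression}, for $k>p$ the $i$th coordinate of $V_k$ is
\[
\frac{\sigma_{k-i}}{\sigma_k}\,\varepsilon_{k-i}+\text{a linear combination of }\varepsilon_1,\dots,\varepsilon_{k-i-1}.
\]
The indices $k-i$ of the $mp$ entries of $G$ are distinct. List the entries in increasing order of this index. As $\sigma_{k-i}\ge\sigma_k$, each entry has conditional variance at least $1$ given the preceding ones. Their covariance matrix $\Sigma$ thus satisfies $\det\Sigma\ge1$ and $\|\Sigma\|\le\tr\Sigma\le c$. Insert these two bounds in the formula for the density of $\mathcal N(0,\Sigma)$.
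\end{proof}

\begin{Lemma}\label{inverse}
Suppose that $\sup_n\Es\|V_n\|^2\le v<\infty$. Let $q\ge1$ be an integer and $m=p+2q$. Then
\[
\sup_{N>mp}\Es\big\|N\br M_N^{-1}\big\|^q\le C_{p,q,v}<\infty .
\]
\end{Lemma}

\begin{proof}
Write $\lambda(\cdot)$ for the smallest eigenvalue. Let $H$ be a $p\times m$ matrix of independent $\mathcal N(0,1)$ variables, and put $c=mv$. The density of any matrix $G$ of Lemma~\ref{density} is at most $c^{mp/2}$ times that of $\sqrt c\,H$, so
\[
\Es\,\lambda(GG^*)^{-q}\le c^{mp/2-q}\,\Es\big(\tr[(HH^*)^{-1}]\big)^q=:\kappa .
\]
The reciprocal of a diagonal entry of $(HH^*)^{-1}$ is the squared distance from one row of $H$ to the span of the others. It has the $\chi^2$ law with $m-p+1>2q$ degrees of freedom, and so $\kappa<\infty$.

Now we average over blocks, as in \cite[proof of Theorem~2.1]{CI}. Let $K=\lfloor(N-1)/(mp)\rfloor\ge N/(2mp)$, and split $V_{p+1},V_{2p+1},\dots,V_{Kmp+1}$ into $K$ consecutive matrices $G_1,\dots,G_K$ of the above form. Then $\lambda(\br M_N)\ge\sum_k\lambda(G_kG_k^*)$, and convexity of $x\mapsto x^{-q}$ gives
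\[
\Es\Big(\frac{\lambda(\br M_N)}K\Big)^{-q}\le\frac1K\sum_{k=1}^K\Es\,\lambda(G_kG_k^*)^{-q}\le\kappa .
\]
The lemma follows with $C_{p,q,v}=(2mp)^q\kappa$.
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

By Lemma~\ref{close},
\begin{equation}\label{inputs}
\delta_N:=\frac1N\sum_{n=1}^N\Es\|V_n-U_n\|^2\to0,\qquad\sup_n\Es\|V_n\|^2\le v<\infty .
\end{equation}
Orthogonality of martingale increments and the Cauchy--Schwarz inequality give, respectively,
\[
\frac1N\Es\|M_N-M_N^0\|^2=\delta_N,\qquad
\frac1N\Es\big\|\br M_N-\br{M^0}_N\big\|\le\delta_N+2\sqrt{\delta_N\tr\I(\vartheta)} .
\]
Hence, by \eqref{white}, $\br M_N/N\to\I(\vartheta)$ in probability and $M_N/\sqrt N$ converges in law to $\mathcal N(0,\I(\vartheta))$. Formula \eqref{error} and Slutsky's lemma yield \eqref{clt}, and with it consistency.

For every integer $q\ge1$, \eqref{error} also gives
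\[
\Big(\Es\big\|\sqrt N(\hat\vartheta_N-\vartheta)\big\|^q\Big)^2\le
\Es\big\|N\br M_N^{-1}\big\|^{2q}\cdot\Es\big\|M_N/\sqrt N\big\|^{2q}.
\]
The first factor is bounded for large $N$ by Lemma~\ref{inverse}. The second is bounded by Burkholder's inequality, since $V_n$ is centered Gaussian, independent of $\varepsilon_n$, and $\Es\|V_n\|^2\le v$. As $q$ is arbitrary, every positive power of $\|\sqrt N(\hat\vartheta_N-\vartheta)\|$ is uniformly integrable from some index on. So \eqref{clt} implies \eqref{moments}. \qed

\subsection{Proof of Theorem~\ref{strong}}

Let $\mathbb K\subset\Theta$ be compact, and choose $s$ with $\max_{\mathbb K}r(\vartheta)<s<1$. Cauchy's formula $A^j=\frac1{2\pi i}\oint_{|z|=s}z^j(z\Id-A)^{-1}dz$ shows that $\|A^j\|\le C_{\mathbb K}s^j$ on $\mathbb K$. Thus $\I(\vartheta)$ and $C(\vartheta)$ are continuous and bounded on $\mathbb K$. Let $\vartheta_N\to\vartheta$ in $\mathbb K$. By dominated convergence,
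\[
\Es\|U_n(\vartheta_N)-U_n(\vartheta)\|^2=\sum_{j\ge0}\|A(\vartheta_N)^jb-A(\vartheta)^jb\|^2\to0,
\]
and this quantity does not depend on $n$. Together with Lemma~\ref{close}, it gives \eqref{inputs} for $V_n=V_n(\vartheta_N)$ and $U_n=U_n(\vartheta)$, with $v$ independent of $N$. The argument of Section~\ref{proofmain} now applies unchanged and shows that
\[
\Es_{\vartheta_N}\big\|\sqrt N(\hat\vartheta_N-\vartheta_N)\big\|^q\to\Es\|\eta_\vartheta\|^q .
\]
The limit is continuous in $\vartheta$ and $\mathbb K$ is compact, so \eqref{moments} is uniform on $\mathbb K$. Uniform consistency follows by Markov's inequality.

For $\vartheta\in\Theta$, \eqref{moments} gives $\Es\|\hat\vartheta_N-\vartheta\|^4=O(N^{-2})$. Hence $\hat\vartheta_N\to\vartheta$ a.s.\ by the Borel--Cantelli lemma.

Finally, let $p=1$ and $\vartheta\in\R$. By Lemma~\ref{density}, the density of $(V_2,\dots,V_N)$ is at most $1$. For fixed $R$, the probability $\Pro(\br M_N\le R^2)$ is therefore at most the volume of a ball of radius $R$ in $\R^{N-1}$, which tends to $0$. Being nondecreasing, $\br M_N$ tends to infinity a.s., and the strong law applied to \eqref{error} completes the proof. \qed

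\begin{rem}
Lemma~\ref{close} also removes the assumption on the partial correlations from the law of the iterated logarithm in \cite[Proposition~3.1]{Sol}. Let $\vartheta\in\Theta$. By \eqref{l2}, the martingale $M_N-M_N^0$ is bounded in $L^2$ and so converges a.s. Moreover $\sum_n\|V_n-U_n\|^2<\infty$ a.s., so $\br M_N/N\to\I(\vartheta)$ a.s.\ by \eqref{white} and the Cauchy--Schwarz inequality. Thus
\[
N(\hat\vartheta_N-\vartheta)=\big(\I(\vartheta)^{-1}+o(1)\big)\big(M_N^0+O(1)\big)\quad\text{a.s.}
\]
Stout's theorem \cite{Sto} states that $\limsup_N S_N/\sqrt{2N\ln\ln N}=(\Es D_1^2)^{1/2}$ a.s.\ for a scalar martingale with stationary ergodic square integrable increments. Applying it to linear functionals of $M^0$, we get, for every $y\in\R^p$,
\[
\limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\;y^*(\hat\vartheta_N-\vartheta)=\sqrt{y^*\I(\vartheta)^{-1}y}\quad\text{a.s.}
\]
\end{rem}

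\end{document}
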